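# An Optimal Transport Misfit for Seismic Inversion That Is Convex in the Squared Slowness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport entered full-waveform inversion because the Wasserstein distance is convex under shifts of a signal. To exclude local minima, one would like convexity in the model. We consider the three-dimensional acoustic wave equation with constant density and impulsive point sources. The medium is unknown in a bounded region away from the sources and receivers. We construct a trace-by-trace transport misfit that is convex in the squared slowness over all measurable media bounded above and below. It combines a linear normalization, which turns every trace into a probability density, with a one-sided transport cost. Given exact records of infinite length from any open set of source–receiver pairs on a plane or an enclosing sphere, the true medium is the only stationary point, even if it is discontinuous. If the true medium is smooth and its first-arrival rays satisfy a visibility condition, the misfit bounds the $H^{-3}$ error of every trial medium linearly. In that case, sufficiently long finite records with additive noise give a Hölder estimate. The recovery results need the low frequencies of the data.

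## 1. Introduction

Seismic inversion infers the wave speed in the subsurface from recorded waves. In full-waveform inversion (FWI), one simulates traces $f_m$ for a trial squared slowness $m$ and minimizes a misfit between them and the observed traces $g$. With least squares, descent methods can stall after matching the wrong oscillations to each other. This is known as cycle skipping.

Engquist and Froese [5] proposed the quadratic Wasserstein distance $W_2$ as a remedy, and the method was developed in [6, 20]. Engquist and Yang [7] proved that $W_2^2$ is jointly convex under translations and dilations of a density. They also analyzed pointwise scalings that turn signed traces into densities, and observed numerically that the method recovers velocities beneath reflectors.

Two questions remained. The first is normalization, which [7] identifies as the main unresolved issue. The second is convexity in $m$, which is the property asked for in [20]. A change of medium creates reflections, multiples and caustics, so convexity under shifts of the data does not imply it. Mahankali [16] proved convexity on parts of certain one- and two-parameter families, with traces modeled by shifted wavelets.

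We address both questions for the full wave equation. The starting point is that the classical wave-to-heat transform (see [12]) is a data normalization. It sends each trace to a probability density, with no nonlinear scaling and no division by a mass that depends on the model. This density is the law of
$$A_m=\int_0^\zeta m(X_s)\,ds,$$
where $X$ is a Brownian path from the source to the receiver (Theorem 3.1). The law of the path does not depend on $m$, so $A_m$ is *linear* in $m$. We also show that every smooth, rapidly decreasing linear filter that makes all traces nonnegative is an average of this one (Theorem 3.2).

Normalization alone does not give convexity. For a single trace, no metric can do so (Proposition 4.1). We therefore replace $W_2$ by the barycentric transport cost of Gozlan, Roberto, Samson and Tetali [9], and add a term that measures how much too early the simulated mass arrives. The resulting misfit $J$ has the following properties.

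- It is convex in $m$ over all bounded media, whether or not the data are consistent (Theorem 4.2).
- For exact, infinitely long records from any open set of pairs, the true medium $m_*$ is its only stationary point. No regularity of $m_*$ is needed (Theorem 5.2).
- If, in addition, $m_*$ is smooth and visible to first arrivals (Assumption 5.3), then
$$\|m-m_*\|_{H^{-3}}\le C\,J(m)$$
for every trial medium, however rough or distant (Theorem 5.6). On a ball in $H^2$ containing $m_*$, subgradient descent then converges at a polynomial rate from every starting model (Corollary 5.7).
- Under the same assumption on $m_*$, long finite records with additive noise give a Hölder error estimate (Theorem 6.1).

Several convex structures in wave inversion were known, and we use two of them. Lavrentiev [15] showed that the low-frequency limit of the data satisfies an injective linear equation for $m$. Its residual is convex, but admits no error bound of power type in Sobolev norms. Berryman [2] observed that the slowness models producing no premature arrival form a convex set. This set contains every model slower than the true one. The two constraints appear here as the mean and the early tail of one transport problem.

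Our normalization is also related to Laplace-domain inversion [18]. The convexification method of Klibanov and coauthors [13, 14] uses Carleman weights to make a PDE residual convex in auxiliary unknowns, after truncation or partial discretization. Harrach [10] gave a convex formulation of the Calderón problem with finitely many unknowns. Stability from partial wave data under a convex foliation condition is proved in [19]. We know of no earlier trace-by-trace misfit that is convex on an infinite-dimensional class of media and also has an error bound of power type.

## 2. Background

### 2.1 Full-waveform inversion

A *medium* is a measurable function $m$ on $\mathbb R^3$ that is bounded above and below by positive constants. Fix a known medium $m_0$ and a nonempty bounded open set $\Omega$. The model space is the convex set
$$\mathcal M=\{\text{media } m:\ m=m_0\text{ outside }\Omega\}.$$
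No common bounds are imposed on its elements.

Let $S$ be either a plane with $\overline\Omega$ strictly on one side, or a sphere with $\overline\Omega$ strictly inside. The receiver–source pairs $(x,y)$ range over a nonempty bounded open set $\Sigma\subset S\times S$ at positive distance from the diagonal.

Let $u$ be the causal solution of
$$m\,\partial_\tau^2u-\Delta u=\delta(\tau)\,\delta_y. \tag{2.1}$$
The *trace* is $f_m(\tau)=4\pi|x-y|\,u(x,\tau)$, where we suppress the pair $(x,y)$. The true medium is $m_*\in\mathcal M$, and $g=f_{m_*}$.

Traces are distributions, defined as follows. The operator $H_m=-m^{-1}\Delta$ is nonnegative and self-adjoint on $L^2(m\,dz)$. Its domain $H^2(\mathbb R^3)$ embeds in the bounded Hölder continuous functions. Hence $\varphi(H_m)$ has a continuous kernel with respect to $m\,dz$, bounded by $C\sup_\lambda(1+\lambda)^2|\varphi(\lambda)|$, whenever this supremum is finite. For an odd Schwartz function $k$,
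$$\langle f_m,k\rangle=4\pi|x-y|\,\varphi_k(H_m)(x,y),\qquad \varphi_k(\omega^2)=\int_0^\infty k(\tau)\frac{\sin\tau\omega}{\omega}\,d\tau. \tag{2.2}$$
Four integrations by parts give, uniformly on $\Sigma$,
$$|\langle f_m,k\rangle|\le C\int_0^\infty\tau\,\big(|k|+|k^{(4)}|\big)\,d\tau. \tag{2.3}$$

By finite propagation speed, $f_m$ vanishes for $\tau<|x-y|\sqrt{\inf m}$. It can therefore be tested against any smooth function on $(0,\infty)$ that decreases rapidly with its derivatives. For smooth $m$, it vanishes until the distance from $y$ to $x$ in the metric $m|dz|^2$. Its Laplace transform is
$$\hat f_m(p)=4\pi|x-y|\,G_p(x,y),\qquad p>0, \tag{2.4}$$
where $G_p$ is the Green function of $p^2m-\Delta$.

### 2.2 Optimal transport

For a probability measure $\mu$ on $[0,\infty)$, let $Q_\mu$ be its quantile function. We write $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}$, even when $\mu$ and $\nu$ have infinite means. If $Y$ and $Z$ have laws $\mu$ and $\nu$, and $Y-Z\in L^2$, then
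$$W_2(\mu,\nu)\le\|Y-Z\|_{L^2},\qquad \int_0^1(Q_\mu-Q_\nu)\,dq=\mathbb E(Y-Z). \tag{2.5}$$
This is standard for bounded variables. The general case follows by truncating both variables at a level that tends to infinity.

Set $L_\mu(q)=\int_0^qQ_\mu$ for $0<q<1$. Since $Q_\mu$ is nondecreasing,
$$L_\mu(q)=\max_{s}\Big\{qs-\int(s-t)_+\,d\mu(t)\Big\},\qquad \int(s-t)_+\,d\mu(t)=\sup_q\{qs-L_\mu(q)\}. \tag{2.6}$$

**Definition 2.1 (One-sided transport costs).** For probability measures on $(0,\infty)$ with $W_2(\mu,\nu)<\infty$, let
$$B(\mu|\nu)=\sup\Big\{\int_0^1a\,(Q_\mu-Q_\nu)\,dq:\ a\text{ nondecreasing},\ \|a\|_{L^2}\le1\Big\},$$
$$D(\mu|\nu)=\sup_{0<q<1}\Big(1-\frac{L_\mu(q)}{L_\nu(q)}\Big)_+ .$$

Without the monotonicity of $a$, the first formula would give $W_2$. Thus $B$ is the $L^2$ norm of the isotonic regression of the displacement $Q_\mu-Q_\nu$, and it agrees with $W_2$ on translations. For measures with finite second moments, $B^2$ is the barycentric cost
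$$\min\mathbb E\,\big|Y-\mathbb E[Z\mid Y]\big|^2,$$
where the minimum is over couplings [1, Theorems 2.1 and 2.5]. Our proofs use only Definition 2.1.

The ratio $L_\mu(q)/q$ is the mean time of the earliest fraction $q$ of the mass. The cost $D$ is the largest relative amount by which such a fraction arrives too early.

## 3. Data Normalization

### 3.1 Traces as probability densities

Define the normalization $P$ by
$$(Pf)(t)=\langle f,K(t,\cdot)\rangle,\qquad K(t,\tau)=\frac{\tau\,e^{-\tau^2/4t}}{2\sqrt\pi\,t^{3/2}},\qquad t>0.$$
We use the classical identities
$$\int_0^\infty e^{-p^2t}K(t,\tau)\,dt=e^{-p\tau},\qquad \int_0^\infty K(t,\tau)\frac{\sin\tau\omega}{\omega}\,d\tau=e^{-t\omega^2}. \tag{3.1}$$

Given $x\ne y$, let $\zeta$ be a random time with density $K(\cdot,|x-y|)$. In particular,
$$\mathbb P(\zeta>t)\le |x-y|/\sqrt{\pi t}. \tag{3.2}$$
Given $\zeta$, let $X$ be the Brownian bridge with generator $\Delta$ from $y$ to $x$ of duration $\zeta$. For a bounded measurable function $h$, put $A_h=\int_0^\zeta h(X_s)\,ds$.

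**Theorem 3.1 (Linear normalization).** *For every medium $m$ and all $x\neq y$, the function $Pf_m$ is the probability density of $A_m$. It determines $f_m$ through*
$$\hat f_m(p)=\mathbb E\,e^{-p^2A_m}. \tag{3.3}$$
*If $h$ is bounded and vanishes outside $\Omega$, then $\|A_h\|_{L^n}\le C_n\|h\|_\infty$ uniformly on $\Sigma$ for each integer $n\ge1$, and*
$$\mathbb EA_h=(\Lambda h)(x,y):=\frac{|x-y|}{4\pi}\int\frac{h(z)\,dz}{|x-z|\,|z-y|}. \tag{3.4}$$

*Proof.* The Feynman–Kac formula [11] gives
$$G_p(x,y)=\int_0^\infty\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{3/2}}\ \mathbb E\big[e^{-p^2A_m}\,\big|\,\zeta=t\big]\,dt.$$
Multiplication by $4\pi|x-y|$ turns the Gaussian factor into the density of $\zeta$. With (2.4), this proves (3.3).

After $K(t,\cdot)$ is cut off near $\tau=0$, the right side of (2.3) is bounded uniformly in $t$. We may therefore integrate in $t$ under the pairing. By (3.1),
$$\int_0^\infty e^{-p^2t}(Pf_m)(t)\,dt=\hat f_m(p)=\mathbb E\,e^{-p^2A_m}.$$
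Uniqueness of the Laplace transform shows that $Pf_m$ is the density of $A_m$, and that it determines $f_m$.

Let $G_0(z,z')=1/(4\pi|z-z'|)$. The finite-dimensional distributions of the bridge give Kac's moment formula
$$\mathbb EA_h^n=4\pi|x-y|\,n!\int G_0(x,z_1)h(z_1)G_0(z_1,z_2)\cdots h(z_n)G_0(z_n,y)\,dz_1\cdots dz_n.$$
The case $n=1$ is (3.4). The moment bounds follow because $G_0$ is bounded on $\Omega\times S$ and $\sup_z\int_\Omega G_0(z,z')\,dz'<\infty$. ∎

We write $\mu_m=(Pf_m)\,dt$, and $Q_m$, $L_m$ for the associated functions. The subscript $*$ refers to $m_*$. Each $\mu_m$ has infinite mean. Nevertheless, (2.5) gives, for $m,m'\in\mathcal M$,
$$W_2(\mu_m,\mu_{m'})\le C\|m-m'\|_\infty,\qquad\int_0^1(Q_m-Q_{m'})\,dq=\Lambda(m-m'). \tag{3.5}$$

### 3.2 Other linear normalizations

The operator $P$ smooths strongly. The next theorem shows that positivity in all media forces this. A matrix analogue is due to Micchelli and Willoughby [17].

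**Theorem 3.2 (Classification of positive filters).** *Let $k$ be an odd Schwartz function. The following are equivalent.*

1. *$\langle f_m,k\rangle\ge0$ for all $x\ne y$ in $\mathbb R^3$ and all smooth media $m$ equal to $1$ outside a compact set.*
2. *There is a finite nonnegative measure $\rho$ on $(0,\infty)$ such that $k(\tau)=\int K(t,\tau)\,d\rho(t)$ for $\tau>0$.*

*Proof.* If (2) holds, then $\langle f_m,k\rangle=\int Pf_m\,d\rho\ge0$.

Assume (1) and write $\varphi=\varphi_k$. By (2.2), $\varphi(H_m)$ preserves nonnegativity for all the media in (1). Fix $c>0$, and choose such media $m_j$ equal to $c|z|^{-2}$ on the shell $1/j\le|z|\le j$. For functions $u_i(z)=|z|^{-1/2}v_i(\log|z|)$ supported in this shell,
$$H_{m_j}u_i=|z|^{-1/2}(\mathcal Hv_i)(\log|z|),\qquad \int u_1u_2\,m_j\,dz=4\pi c\int v_1v_2\,ds,$$
where $\mathcal H=c^{-1}(-\partial_s^2+\tfrac14)$.

Take nonnegative $v_1,v_2\in C_c^\infty(\mathbb R)$. For fixed $\tau$ and large $j$, finite propagation speed gives
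$$\Big\langle\frac{\sin\tau\sqrt{H_{m_j}}}{\sqrt{H_{m_j}}}u_1,u_2\Big\rangle=4\pi c\,\Big\langle\frac{\sin\tau\sqrt{\mathcal H}}{\sqrt{\mathcal H}}v_1,v_2\Big\rangle.$$
Both sides are bounded by $C\tau$, independently of $j$. Integrating against $k$ and letting $j\to\infty$ yields $\langle\varphi(\mathcal H)v_1,v_2\rangle\ge0$.

Hence the Schwartz function $\Phi(\xi)=\varphi((\xi^2+\frac14)/c)$ is the Fourier transform of a nonnegative function. Therefore
$$0\le(-1)^n\Phi^{(2n)}(0)=\frac{(2n)!}{n!\,c^n}\,(-1)^n\varphi^{(n)}\Big(\frac1{4c}\Big).$$
Since $c$ is arbitrary, $\varphi$ is completely monotone. Bernstein's theorem gives $\varphi(\lambda)=\int e^{-t\lambda}\,d\rho(t)$ with $\rho\ge0$. The measure is finite because $\varphi(0)<\infty$, and it has no atom at $0$ because $\varphi(\infty)=0$. Now (2) follows from (3.1) and uniqueness of the sine transform. ∎

## 4. Full-Waveform Inversion with a Convex Misfit

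We first explain why the cost cannot be a metric, if convexity is to hold for every choice of traces.

**Proposition 4.1 (Failure of metrics for one trace).** *Let $m_0=1$ and fix $(x,y)\in\Sigma$. Let $d\ge0$ be any function of two traces that vanishes exactly when they are equal. There are smooth $m_*\in\mathcal M$, arbitrarily close to $1$, for which $m\mapsto d(f_m,f_{m_*})$ is not convex.*

*Proof.* Choose a ball in $\Omega$ and a plane through its center, $x$ and $y$. Let $h\neq0$ be small, smooth, supported in the ball, and odd under reflection in the plane. By symmetry, $f_{1+h}=f_{1-h}$.

The bridge has full support among continuous paths from $y$ to $x$, so $\mathbb P(A_h\neq0)>0$. By (3.3) and strict convexity of the exponential,
$$\hat f_1(p)<\tfrac12\big(\hat f_{1+h}(p)+\hat f_{1-h}(p)\big)=\hat f_{1+h}(p).$$
For $m_*=1+h$, the misfit thus vanishes at $1\pm h$ and is positive at their midpoint. ∎

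By *admissible data* we mean a measurable family $\nu=(\nu^{xy})_{(x,y)\in\Sigma}$ of probability measures on $(0,\infty)$ such that $W_2(\nu,\mu_{m_0})\in L^2(\Sigma)$. Such data need not come from a medium. The exact data $\mu_*$ are admissible by (3.5). The misfit is
$$J(m;\nu)=\Big(\int_\Sigma \big[B(\mu_m|\nu)^2+D(\mu_m|\nu)^2\big]\,dx\,dy\Big)^{1/2}, \tag{4.1}$$
and we abbreviate $J(m)=J(m;\mu_*)$. It depends on $m$ only through the simulated traces.

**Theorem 4.2 (Convexity in the model).** *For all admissible data $\nu$, the function $J(\cdot\,;\nu)$ is convex on $\mathcal M$. For each $m_->0$, it is Lipschitz in the $L^\infty$ norm on $\{m\in\mathcal M:m\ge m_-\}$.*

*Proof.* Fix a pair at which $W_2(\nu,\mu_{m_0})$ is finite. By (2.6) and Theorem 3.1,
$$L_m(q)=\max_s\{qs-\mathbb E(s-A_m)_+\}.$$
Since $A_m$ is linear in $m$, the expression in braces is jointly concave in $(s,m)$. Hence $L_m(q)$ is concave in $m$, and $D(\mu_m|\nu)$ is a supremum of convex functions.

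By density, the supremum defining $B$ may be restricted to nondecreasing step functions. These have the form $a=c_0-\sum_jc_j\mathbf 1_{(0,q_j)}$ with $c_0\in\mathbb R$, $c_j\ge0$ and $0<q_j<1$. By (3.5),
$$\int_0^1a\,(Q_m-Q_\nu)=c_0\Lambda(m-m_0)+c_0\int_0^1(Q_{m_0}-Q_\nu)-\sum_jc_j\big(L_m(q_j)-L_\nu(q_j)\big).$$
The right side is convex in $m$, so $B(\mu_m|\nu)$ is convex. An $L^2$ norm of nonnegative convex functions is convex, which proves the first claim.

By (3.5), $B$ changes by at most $C\|m-m'\|_\infty$ when $m$ is replaced by $m'$. If $m,m'\ge m_-$ and $\varepsilon=\|m-m'\|_\infty/m_-<1$, then $m'\ge(1-\varepsilon)m$. This gives $L_{m'}\ge(1-\varepsilon)L_m$, and so
$$D(\mu_{m'}|\nu)\le D(\mu_m|\nu)+\varepsilon.$$
For $\varepsilon\ge1$ this inequality is trivial. The Lipschitz bound follows by symmetry. ∎

**Remark 4.3.** The proof works one pair at a time. Convexity therefore also holds for any finite set of traces.

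## 5. Model Recovery

### 5.1 Recovery below the reflectors

A one-sided cost can vanish on unequal traces, so we must check that $J$ still identifies the medium. Taking $a=\pm1$ in Definition 2.1 and using (3.5), we find
$$|\Lambda(m-m_*)|\le B(\mu_m|\nu)+W_2(\nu,\mu_*). \tag{5.1}$$
Here $\Lambda$ is Lavrentiev's operator [15]. We recall the proof of its injectivity, which ends with Calderón's argument [3].

**Lemma 5.1.** *If $h$ is a distribution supported in $\overline\Omega$ and $\Lambda h=0$ on $\Sigma$, then $h=0$.*

*Proof.* The function $w(x,y)=\langle h,|x-\cdot|^{-1}|y-\cdot|^{-1}\rangle$ is harmonic in each variable outside $\overline\Omega$ and tends to zero at infinity. By analyticity it vanishes on $S\times S$. By the maximum principle in each variable, it vanishes when $x$ and $y$ lie on the side of $S$ away from $\Omega$. By analyticity again, it vanishes for all large $|x|$ and $|y|$.

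The multipole expansion now shows that $h$ annihilates products of two harmonic polynomials. It therefore annihilates products of two harmonic exponentials. Given $\xi\in\mathbb R^3$, choose $\eta\perp\xi$ with $|\eta|=|\xi|$. The functions $e^{(-i\xi\pm\eta)\cdot z/2}$ are harmonic, and their product is $e^{-i\xi\cdot z}$. Thus the Fourier transform of $h$ vanishes. ∎

**Theorem 5.2 (Exact recovery).** *Let $m_*\in\mathcal M$ be arbitrary and let the data be exact. Then $J(m)=0$ if and only if $m=m_*$. For every $m\in\mathcal M$,*
$$J\big(m+s(m_*-m)\big)\le(1-s)J(m),\qquad0\le s\le1.$$
*In particular, $J$ has no stationary point other than $m_*$.*

*Proof.* Clearly $J(m_*)=0$. The converse follows from (5.1) and Lemma 5.1. The inequality follows from Theorem 4.2. It gives a negative directional derivative at every $m\ne m_*$. ∎

The theorem allows discontinuities of any finite contrast and an arbitrarily small aperture. Theorems 4.2 and 5.2 also hold in a half-space with a Neumann condition on the plane $S$. To see this, extend $m$ evenly across $S$. The Neumann traces are twice the whole-space traces, and $\Lambda$ applied to the even extension of $h$ equals $2\Lambda h$.

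### 5.2 A global error bound

The bound (5.1) alone is very weak. If $h=\eta(z)\cos(\xi\cdot z)$ with $0\neq\eta\in C_c^\infty(\Omega)$, then $\Lambda h=O(|\xi|^{-n})$ for every $n$, while $\|h\|_{H^{-3}}\asymp|\xi|^{-3}$. The cost $D$ alone is also insufficient, since it vanishes for every $m\ge m_*$. We now show that the two together control the error linearly.

Suppose $m_*\in C^\infty(\mathbb R^3)$. Let $T_*=T_*(x,y)$ be the distance in the metric $m_*|dz|^2$. Call $(x,y)\in\Sigma$ *regular* if $x$ is not in the cut locus of $y$ and the minimizing ray $\gamma_{xy}$ is transversal to $S$ at both ends. The regular pairs form an open set $\Sigma_0$. With rays parametrized by travel time, set
$$Ih(x,y)=\int_0^{T_*}h(\gamma_{xy}(s))\,ds,\qquad(x,y)\in\Sigma_0.$$

Transversality and the absence of conjugate points have two consequences for $0<s<T_*$:

- For fixed $y$, the map $(x,s)\mapsto\gamma_{xy}(s)$ is a local diffeomorphism into $\mathbb R^3$.
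- The map $(x,y,s)\mapsto(\gamma_{xy}(s),\dot\gamma_{xy}(s))$ is a local diffeomorphism into the unit tangent bundle.

**Assumption 5.3 (Visibility).** The medium $m_*$ is smooth. For every $z\in\overline\Omega$ and $\xi\ne0$, the ray of some regular pair passes through $z$ orthogonally to $\xi$.

This is the condition of [8], imposed on first arrivals. Other rays may form caustics or be trapped, and $I$ need not be known to be injective.

For example, let $S$ be a plane and let the speed increase linearly with depth on a sufficiently large metric ball. Given $z$ and $\xi$, take the diving ray that turns at $z$ in a horizontal direction orthogonal to $\xi$. The assumption holds if $\Sigma$ contains the endpoints of these rays.

We define the *arrival time* of a probability measure on $(0,\infty)$ by
$$T(\mu)=\liminf_{p\to\infty}\ -\frac1p\log\int e^{-p^2t}\,d\mu(t).$$

**Lemma 5.4 (Arrival times).** *Let $m_*$ be smooth.*

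1. *Uniformly on $\Sigma$, $\hat g(p)\le C(1+p)^3e^{-pT_*}$ for $p>0$. In particular, $T(\mu_*)\ge T_*$.*
2. *For all $\mu,\nu$ as in Definition 2.1, $(T_*-T(\mu))_+\le T_*D(\mu|\nu)+(T_*-T(\nu))_+$.*
3. *If $m\in\mathcal M$ and $h=(m-m_*)/m_*$, then $T(\mu_m)\le T_*+\frac12Ih$ almost everywhere on $\Sigma_0$.*

*Proof.* (1) The trace $g$ is supported in $[T_*,\infty)$. For large $p$, apply (2.3) to $e^{-p\tau}\psi(p(\tau-T_*))$, where $\psi$ is smooth, vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. For bounded $p$, use $\hat g\le1$.

(2) Put $\kappa=1-D(\mu|\nu)$. We may assume $\kappa>0$. Since $L_\mu\ge\kappa L_\nu$, formula (2.6) gives
$$\int(s-t)_+\,d\mu(t)\le\int(s-\kappa t)_+\,d\nu(t).$$
Integrate against $p^4e^{-p^2s}\,ds$ on $(0,\infty)$. The result is $\int e^{-p^2t}\,d\mu\le\int e^{-\kappa p^2t}\,d\nu$. Hence
$$T(\mu)\ge\sqrt\kappa\,T(\nu)\ge\kappa\min\{T(\nu),T_*\},$$
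which implies (2).

(3) Fix $y$ and set $w_p=-p^{-1}\log G_p(\cdot,y)$, where $G_p$ is the Green function for $m$. By (3.1) and (3.3),
$$e^{-p\sqrt{\sup m}\,|z-y|}\le4\pi|z-y|\,G_p(z,y)\le1. \tag{5.2}$$
Apply Harnack's inequality and the interior gradient estimate to $\Delta G_p=p^2mG_p$ on balls of radius $1/p$. They give $|\nabla w_p|\le C$ for $|z-y|\ge2/p$, with $C$ independent of $p$. Along a sequence $p\to\infty$, the functions $w_p$ therefore converge locally uniformly away from $y$ to a Lipschitz function $w$. By (5.2), $w$ extends continuously with $w(y)=0$.

Away from $y$ we have $|\nabla w_p|^2=m+p^{-1}\Delta w_p$. For $0\le\eta\in C_c^\infty(\mathbb R^3\setminus\{y\})$, weak lower semicontinuity gives
$$\int\eta\,|\nabla w|^2\le\lim\Big(\int\eta\, m+\frac1p\int w_p\,\Delta\eta\Big)=\int\eta\, m.$$
Thus, outside a null set, $w$ is differentiable and $|\nabla w|\le\sqrt m$. Because $(x,s)\mapsto\gamma_{xy}(s)$ is a local diffeomorphism, almost every regular ray from $y$ spends zero time in this null set. For such a ray,
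$$T(\mu_m)\le w(x)\le\int_0^{T_*}\sqrt{1+h(\gamma_{xy}(s))}\,ds\le T_*+\tfrac12Ih.\qquad∎$$

The lemma controls only the negative part of $Ih$. The next lemma shows that this suffices. Averaging a one-sided length inequality over rays is a familiar step in boundary rigidity [4]. Here the remaining error is a compact term, and $\Lambda$ removes it.

**Lemma 5.5 (One-sided elliptic estimate).** *Under Assumption 5.3, every bounded function $h$ vanishing outside $\Omega$ satisfies*
$$\|h\|_{H^{-3}}\le C\big(\|(Ih)_-\|_{L^1(\Sigma_0)}+\|\Lambda(m_*h)\|_{L^2(\Sigma)}\big).$$

*Proof.* Visibility is an open condition on $(z,\xi)$. By compactness, there is a finite sum $\chi=\sum\alpha_j^2$, with $\alpha_j\in C_c^\infty(\Sigma_0)$ of small support, such that the rays with $\chi>0$ satisfy the visibility condition on a neighborhood of $\overline\Omega$. We take this neighborhood away from $S$.

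We use the following result [8, Proposition 2]. Consider a smooth open family of curves without conjugate points whose endpoints lie outside a region. Suppose every covector over the region is conormal to a curve on which a smooth cutoff does not vanish. Then the normal operator of the cut-off ray transform is an elliptic pseudodifferential operator of order $-1$ in that region.

This applies to $N=I^*\chi I$. For a cutoff $\eta$ equal to $1$ near $\overline\Omega$, we obtain
$$\|h\|_{H^{-3}}\le C\|\eta Nh\|_{H^{-2}}+C\|h\|_{H^{-4}}.$$
In three dimensions $L^1\subset H^{-2}$. Also, $I^*$ is bounded on $L^1$ because $I$ is bounded on $L^\infty$. Hence
$$\|\eta Nh\|_{H^{-2}}\le C\int\chi\,|Ih|=2C\int\chi\,(Ih)_-+C\int h\,I^*\chi.$$
The function $I^*\chi$ is smooth near $\overline\Omega$, since there it is the push-forward of a smooth density by a submersion that is proper on its support. The last term is therefore at most $C\|h\|_{H^{-4}}$, and
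$$\|h\|_{H^{-3}}\le C\|(Ih)_-\|_{L^1(\Sigma_0)}+C\|h\|_{H^{-4}}. \tag{5.3}$$

For every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$\|h\|_{H^{-4}}\le\varepsilon\|h\|_{H^{-3}}+C_\varepsilon\|\Lambda(m_*h)\|_{L^2(\Sigma)}. \tag{5.4}$$
Otherwise there would be a sequence supported in $\overline\Omega$, bounded in $H^{-3}$ and of norm one in $H^{-4}$, along which $\Lambda(m_*h)\to0$. By Rellich's theorem, a subsequence would converge in $H^{-4}$ to some $h\ne0$. The kernel of $\Lambda$ is smooth near $\overline\Omega$, so $\Lambda(m_*h)=0$. This contradicts Lemma 5.1.

Inserting (5.4) into (5.3) with $\varepsilon$ small finishes the proof. ∎

For admissible data, define the data error
$$\mathcal E(\nu)=\|W_2(\nu,\mu_*)\|_{L^2(\Sigma)}+\|(T_*-T(\nu))_+\|_{L^2(\Sigma)}.$$
By Lemma 5.4(1), $\mathcal E(\mu_*)=0$.

**Theorem 5.6 (Global error bound).** *Under Assumption 5.3, there is a constant $C$, depending only on $m_*$, $\Omega$ and $\Sigma$, such that*
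$$\|m-m_*\|_{H^{-3}}\le C\big(J(m;\nu)+\mathcal E(\nu)\big)$$
*for all $m\in\mathcal M$ and all admissible $\nu$. In particular, $\|m-m_*\|_{H^{-3}}\le CJ(m)$.*

*Proof.* Let $h=(m-m_*)/m_*$. By parts (3) and (2) of Lemma 5.4, almost everywhere on $\Sigma_0$,
$$\tfrac12(Ih)_-\le(T_*-T(\mu_m))_+\le T_*D(\mu_m|\nu)+(T_*-T(\nu))_+.$$
Insert this and (5.1) into Lemma 5.5. Finally, multiplication by $m_*$ is bounded on the elements of $H^{-3}$ supported in $\overline\Omega$. ∎

**Corollary 5.7 (Convergence from any initial model).** *Let Assumption 5.3 hold and let the data be exact. Suppose $m_*$ belongs to*
$$\mathcal K=\{m\in\mathcal M:\ \|m-m_0\|_{H^2}\le M,\ m\ge m_-\},\qquad m_->0.$$
*Starting anywhere in $\mathcal K$, run the projected subgradient method for $J$ in the $H^2$ inner product, with step $n^{-1/2}$. The average $\bar m$ of the first $n$ iterates satisfies*
$$\|\bar m-m_*\|_{H^{-3}}\le Cn^{-1/2},\qquad\|\bar m-m_*\|_{L^2}\le Cn^{-1/5}.$$

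*Proof.* We work in the Hilbert space of $H^2$ perturbations vanishing outside $\Omega$. Since $H^2\subset L^\infty$, Theorem 4.2 shows that subgradients exist and are bounded on $\mathcal K$. The iterates $m^j$ therefore satisfy
$$\|m^{j+1}-m_*\|_{H^2}^2\le\|m^j-m_*\|_{H^2}^2-2n^{-1/2}J(m^j)+C/n.$$
Summation and convexity give $J(\bar m)\le Cn^{-1/2}$. Apply Theorem 5.6, and then interpolate between $H^{-3}$ and $H^2$. ∎

## 6. Finite and Noisy Records

Noise can destroy the positivity of $Pg$, and noise ahead of the first arrival would dominate $D$. We handle both problems by processing the observed data once. The misfit itself is unchanged.

**Theorem 6.1 (Stability under additive noise).** *Let Assumption 5.3 hold and let $r\ge0$ be an integer. There are $C,\delta_0>0$ with the following property. Let $0<\delta<\delta_0$ and $R=\delta^{-1/(r+4)}$. Suppose the records $\tilde g$ are distributions on $(0,R)$, depending measurably on $(x,y)\in\Sigma$, such that for every pair*
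$$|\langle\tilde g-g,k\rangle|\le\delta\|k\|_{H^r}\qquad\text{for all }k\in C_c^\infty(0,R).$$
*Then formula (6.5) below defines admissible data $\tilde\nu$ from $\tilde g$, $R$ and $m_0$. The function $J(\cdot\,;\tilde\nu)$ is convex on $\mathcal M$. Every $m\in\mathcal M$ with $J(m;\tilde\nu)\le\inf_{\mathcal M}J(\cdot\,;\tilde\nu)+\varepsilon$ satisfies*
$$\|m-m_*\|_{H^{-3}}\le C\big(\varepsilon+\delta^{1/(8r+32)}\big).$$

*Proof.* Throughout, $R$ is large and constants are uniform on $\Sigma$. Note that $T_*$ lies between two positive constants.

*Step 1: a lower bound for the first arrival.* We claim that, for large $p$,
$$\hat g(p)\ge c\,p^{-1}e^{-pT_*}. \tag{6.1}$$
Let $d(z)$ be the distance from $y$ in the metric $m_*|dz|^2$. Then $|\nabla d|^2=m_*$ almost everywhere. The Laplacian comparison theorem gives $\Delta d\le m_*(2/d+C_0)$ in distributions on $\{0<d<T_*+1\}$.

Put $v(d)=d^{-2}e^{-(p+C_0)d}$ and $b=p+C_0+2/d$. Then $v'=-bv$ and $v''\ge b^2v$, so
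$$\Delta v(d)\ge m_*\,b\,(b-2/d-C_0)\,v\ge p^2m_*v.$$
On $\{d=1/p\}$ we have $v\le p^2$, and $G_p\ge cp$ by (5.2). The comparison principle on $\{1/p<d<T_*+1\}$ gives
$$G_p\ge cp^{-1}\big(v(d)-v(T_*+1)\big).$$
Evaluation at $x$ proves (6.1).

*Step 2: picking the first arrival.* Choose $\beta\in C_c^\infty(-1,1)$ whose integer translates sum to one. For $j\geq1$, let
$$k_j(\tau)=\beta(R\tau-j)\,e^{-(R\tau-j)}.$$
Then $\hat g(R)=\sum_je^{-j}\langle g,k_j\rangle$. The coefficients $\langle g,k_j\rangle$ vanish for $j\le RT_*-1$, and (2.3) bounds them by $CjR^2$. The terms with $j>RT_*+5\log R$ thus contribute at most $CR^{-2}e^{-RT_*}$. By (6.1), some $j\le RT_*+5\log R$ has $|\langle g,k_j\rangle|\ge c/R$.

The noise changes these coefficients by at most $C\delta R^r=CR^{-4}$. Let $j_0$ be the first index with $|\langle\tilde g,k_j\rangle|\ge R^{-2}$. Then $RT_*-1<j_0\le RT_*+5\log R$. The pick $\tilde T=(j_0-6\log R)/R$ satisfies
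$$T_*-\frac{7\log R}R\le\tilde T\le T_*-\frac1R. \tag{6.2}$$

Lemma 5.4(1) now gives $\hat g(p)\le R^4e^{-p\tilde T}$ for all $p>0$. Let $F_*$ be the distribution function of $\mu_*$. Since $F_*(t)\le e^{p^2t}\hat g(p)$, the choice $p=\tilde T/2t$ yields
$$F_*(t)\le R^4e^{-\tilde T^2/4t}. \tag{6.3}$$

*Step 3: constructing $\tilde\nu$.* Integration of $K$ in $t$ gives $F_*(t)=\langle g,e_t\rangle$, where $e_t(\tau)=\operatorname{erfc}(\tau/2\sqrt t)$. Take $\psi\in C_c^\infty(\tilde T/4,R)$ equal to $1$ on $[\tilde T/2,R/2]$, with each derivative bounded independently of $R$.

For $t\le R$ we have $\|\psi e_t\|_{H^r}\le CR^{1/2}$, and (2.3) gives $|\langle g,(1-\psi)e_t\rangle|\le Ce^{-cR}$. Therefore $|\langle\tilde g,\psi e_t\rangle-F_*(t)|\le R^{-3}$. Set
$$\tilde F(t)=\min\big\{\langle\tilde g,\psi e_t\rangle+R^{-3},\ R^4e^{-\tilde T^2/4t}\big\}.$$
By (6.3),
$$F_*\le\tilde F\le F_*+2R^{-3}\quad\text{on }(0,R). \tag{6.4}$$
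Define
$$\tilde Q(q)=Q^\flat(q)+(Q_{m_0}(q)-R)_+,\qquad Q^\flat(q)=\big|\{t\in(0,R):\tilde F(t)<q\}\big|. \tag{6.5}$$
The function $\tilde Q$ is positive and nondecreasing. Let $\tilde\nu$ be the probability measure with quantile function $\tilde Q$.

*Step 4: the data error.* By (6.4), the function $\min(Q_*,R)-Q^\flat$ takes values in $[0,R]$ and has integral at most $2R^{-2}$. Its $L^2$ norm is therefore at most $\sqrt{2/R}$.

Next, $(A_{m_*}-R)_+-(A_{m_0}-R)_+$ is bounded in absolute value by $|A_{m_*-m_0}|$, and it vanishes unless $\zeta>cR$. By (2.5), Theorem 3.1 and (3.2),
$$\|(Q_*-R)_+-(Q_{m_0}-R)_+\|_{L^2}\le\|A_{m_*-m_0}\|_{L^4}\,\mathbb P(\zeta>cR)^{1/4}\le CR^{-1/8}.$$
Thus $W_2(\tilde\nu,\mu_*)\le CR^{-1/8}$, and $\tilde\nu$ is admissible.

The definition of $\tilde F$ gives $\tilde Q(q)\ge\tilde T^2/(4\log(R^4/q))$. Hence $\tilde\nu((0,t])\le R^4e^{-\tilde T^2/4t}$. For $p>1$ we have
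$$p^2t+\frac{\tilde T^2}{4t}\ge t+\tilde T\sqrt{p^2-1},$$
so integration by parts gives
$$\int e^{-p^2t}\,d\tilde\nu\le R^4p^2e^{-\tilde T\sqrt{p^2-1}}.$$
Therefore $T(\tilde\nu)\ge\tilde T$. With (6.2), we conclude that $\mathcal E(\tilde\nu)\le CR^{-1/8}$.

*Step 5: the misfit of the true medium.* We have $B(\mu_*|\tilde\nu)\le W_2(\mu_*,\tilde\nu)\le CR^{-1/8}$.

For $q\le\frac12$, the second term in (6.5) vanishes by (3.2). On this range $\tilde Q\le Q_*$, and so $L_{\tilde\nu}\le L_*$. For $q>\frac12$, we have $L_{\tilde\nu}(q)-L_*(q)\le CR^{-1/8}$. Also $L_*(q)\ge c$, because $A_{m_*}\ge\zeta\inf m_*$. Hence $D(\mu_*|\tilde\nu)\le CR^{-1/8}$.

It follows that $\inf J(\cdot\,;\tilde\nu)\le J(m_*;\tilde\nu)\le CR^{-1/8}$. Theorems 4.2 and 5.6 complete the proof, since $R^{-1/8}=\delta^{1/(8r+32)}$. ∎

## 7. Conclusion

For the three-dimensional acoustic equation with constant density and impulsive sources, every normalized trace is the law of a random variable that is linear in the squared slowness. This one fact provides positivity, conservation of mass, and convexity of the misfit (4.1) in the model. With exact records of infinite length, the misfit identifies every medium in $\mathcal M$. For smooth media visible to first arrivals, it also gives a global error bound and Hölder stability under additive noise.

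The results have limits. The recovery proofs use only the mean displacement and the earliest mass. They need accurate low frequencies, and they give no rate for discontinuous true media or for purely reflected energy. The constant in Theorem 5.6 comes from a compactness argument and may be large. We have not tested the misfit numerically. Whether a convex transport misfit can recover reflectors at a polynomial rate is left open.

## References

1. A. Alfonsi, J. Corbetta and B. Jourdain, Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020). Theorem numbers refer to arXiv:1709.05287.
2. J. G. Berryman, Fermat's principle and nonlinear traveltime tomography. *Phys. Rev. Lett.* 62 (1989).
3. A. P. Calderón, On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro, 1980.
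4. C. B. Croke, Rigidity and the distance between boundary points. *J. Differential Geom.* 33 (1991).
5. B. Engquist and B. D. Froese, Application of the Wasserstein metric to seismic signals. *Commun. Math. Sci.* 12 (2014).
6. B. Engquist, B. D. Froese and Y. Yang, Optimal transport for seismic full waveform inversion. *Commun. Math. Sci.* 14 (2016).
7. B. Engquist and Y. Yang, Optimal transport based seismic inversion: beyond cycle skipping. *Comm. Pure Appl. Math.* 75 (2022). arXiv:2002.00031.
8. B. Frigyik, P. Stefanov and G. Uhlmann, The X-ray transform for a generic family of curves and weights. *J. Geom. Anal.* 18 (2008). arXiv:math/0702065.
9. N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273 (2017).
10. B. Harrach, The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization. *SIAM J. Math. Anal.* 55 (2023).
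11. M. Kac, On some connections between probability theory and differential and integral equations. *Proc. Second Berkeley Symposium*, 1951.
12. Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of diffusion equations. *Comm. Partial Differential Equations* 2 (1977).
13. M. V. Klibanov, J. Li, T. Niu and V. G. Romanov, Global convergence for an n-dimensional coefficient inverse problem for a wave-like equation with a single location of the point source. arXiv:2603.27729.
14. M. V. Klibanov, J. Li and W. Zhang, Convexification for the inversion of a time dependent wave front in a heterogeneous medium. arXiv:1812.11281.
15. M. M. Lavrentiev, On an inverse problem for the wave equation. *Dokl. Akad. Nauk SSSR* 157 (1964).
16. S. Mahankali, The convexity of optimal transport-based waveform inversion for certain structured velocity models. arXiv:2009.00708.
17. C. A. Micchelli and R. A. Willoughby, On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.* 23 (1979).
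18. C. Shin and Y. H. Cha, Waveform inversion in the Laplace domain. *Geophys. J. Int.* 173 (2008).
19. P. Stefanov, G. Uhlmann and A. Vasy, On the stable recovery of a metric from the hyperbolic DN map with incomplete data. arXiv:1505.02853.
20. Y. Yang, B. Engquist, J. Sun and B. D. Froese, Application of optimal transport and the quadratic Wasserstein metric to full-waveform inversion. arXiv:1612.05075.
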